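\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm,xspace}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mSS}{\mathrm{SS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mE}{\textbf{E}\xspace}
\newcommand{\mET}{\textbf{ET}\xspace}
\newcommand{\mNP}{\textbf{NP}\xspace}
\newcommand{\mT}{\textbf{T}\xspace}
\newcommand{\mSD}{\textbf{SD}\xspace}
\newcommand{\mGL}{\textbf{GL}\xspace}
\newcommand{\mNUG}{\textbf{NUG}\xspace}

\begin{document}
\title{Transfer on Lattices of Voting Games, with and without Self-Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abe (2026) showed that, under self-duality, the axiomatization of the Shapley-Shubik index needs transfer only on the lattice of veto-free games. We ask which other lattices would serve. First, efficiency, equal treatment, null player, and transfer characterize the index on every lattice of voting games that is closed under relabeling the players, even one with no unanimity game. Second, for four or more players, we find all lattices to which transfer can be restricted when self-duality and the other three axioms are imposed on all games. The minimal ones correspond to the bipartite tournaments on the players, apart from an explicit degenerate family.
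\end{abstract}

\section{Introduction}\label{SEC_INTRO}

The index of Shapley and Shubik (1954) measures a voter's power by the chance of casting the deciding vote when the voters line up in random order. Dubey (1975) characterized it by efficiency, symmetry, the null player property, and \textit{transfer}. His argument has two steps: the first three axioms determine the index on unanimity games, and transfer carries these values to their joins. Later axiomatizations keep transfer and vary the other axioms. Einy and Haimanko (2011) use the \textit{gain-loss} property in place of efficiency, and Haimanko (2025) uses a form of subgame consistency.

Abe (2026) weakened transfer itself. He observed that the games with no veto player form a lattice, and proved that transfer on this lattice is enough if the index is \textit{self-dual}. This raises the question of what is special about that lattice. The question has two parts. Inside which lattices do Dubey's axioms determine the index? From which lattices can self-duality then reach all the other games?

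Our first result is that Dubey's axioms determine the index inside \textit{every} lattice that is closed under relabeling the players. Such a lattice may contain neither a unanimity game nor the dual of one, in which case the arguments of Dubey and Abe cannot start. In particular, the index of a single game is determined by the axioms applied only to the games built from its relabelings by joins and meets. This is a counterpart for voting games of the theorem of Neyman (1989), by which the Shapley value of a game is determined on the additive group generated by its subgames. Up to a scale factor, our result needs only a weakening of the gain-loss property, so it also extends the theorem of Einy and Haimanko (2011) to all these lattices.

Our second result answers the second part completely for four or more players. A lattice suffices if and only if it contains each game or its dual, except possibly games whose non-null players are all symmetric. We list the minimal such lattices: there are $138$ for four players and $1402$ for five. The veto-free lattice is among them, so Abe's axiom cannot be restricted to a proper sublattice. Up to duality, it is the only minimal one that is closed under relabeling. It is not, however, the one with the fewest games.

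Section \ref{SEC_PREL} fixes the notation, Section \ref{SEC_AX} states the axioms and results, and Section \ref{SEC_CONC} concludes. The proofs are collected in Section \ref{SEC_PROOF}.

\section{Preliminaries}\label{SEC_PREL}

The player set is $N=\{1,\dots,n\}$ with $n\geq 3$. We write $S+i$ for $S\cup\{i\}$, $\one_S\in\mR^n$ for the indicator vector of $S$, and $\one$ for $\one_N$. A \textit{$k$-set} is a coalition with $k$ members. Two $k$-sets are \textit{adjacent} if they share exactly $k-1$ members. Any two $k$-sets are joined by a sequence of adjacent ones.

A \textit{voting game}, or simply a game, is a monotonic function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. The set of these games is $\mV_N$, ordered pointwise. A coalition $S$ \textit{wins} if $v(S)=1$ and \textit{loses} otherwise, and $M_v$ is the set of minimal winning coalitions. Player $i$ is \textit{null} if $v(S+i)=v(S)$ for all $S$, a \textit{veto player} if $v(N\setminus\{i\})=0$, and a \textit{passer} if $v(\{i\})=1$. Two players are \textit{symmetric} if exchanging them leaves $v$ unchanged.

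In the \textit{unanimity game} $u_T$, the winning coalitions are the supersets of $T$. The games $u_{\{i\}}$ are the \textit{dictator games}; they are the only games with both a passer and a veto player. In the \textit{quota game} $q_k$, where $1\leq k\leq n$, the winning coalitions are those with at least $k$ members. A \textit{committee game} is a game in which any two non-null players are symmetric.

The \textit{join} $v\vee w$ and \textit{meet} $v\wedge w$ are the pointwise maximum and minimum. A \textit{lattice} is a nonempty subset of $\mV_N$ closed under both. It is \textit{anonymous} if it is also closed under all permutations of the players.

The \textit{dual} of $v$ is the game $d_v(S)=1-v(N\setminus S)$, and $d(L)=\{d_v\mid v\in L\}$. Duality is an involution that exchanges joins with meets and passers with veto players. It preserves null players and symmetric pairs. As in Abe (2026), $\mV_N^*$ is the set of games with no veto player, and $\mV_N^+=d(\mV_N^*)$ is the set of games with no passer. These sets and $\mV_N^\circ:=\mV_N^*\cap\mV_N^+$ are anonymous lattices.

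A \textit{power index} on a lattice $L$ is a function $\phi:L\to\mR^n$. The Shapley-Shubik index is
\[
\mSS_i(v)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\bigl(v(S+i)-v(S)\bigr).
\]

\section{Axioms and Results}\label{SEC_AX}
\subsection{Axioms}

The following axioms concern a power index $\phi$ on a lattice $L$. They refer to no game outside $L$.
\begin{itemize}
\item[] \textbf{Efficiency (\mE).} The coordinates of $\phi(v)$ sum to $1$ for all $v\in L$.
\item[] \textbf{Equal Treatment (\mET).} $\phi_i(v)=\phi_j(v)$ whenever $i$ and $j$ are symmetric in $v\in L$.
\item[] \textbf{Null Player (\mNP).} $\phi_i(v)=0$ whenever $i$ is null in $v\in L$.
\item[] \textbf{Transfer (\mT).} $\phi(v\vee w)+\phi(v\wedge w)=\phi(v)+\phi(w)$ for all $v,w\in L$.
\end{itemize}
We also use two weakenings of efficiency. The first is due to Einy and Haimanko (2011).
\begin{itemize}
\item[] \textbf{Gain-Loss (\mGL).} If $v,w\in L$ and $\phi_i(v)>\phi_i(w)$ for some $i$, then $\phi_j(v)<\phi_j(w)$ for some $j$.
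\item[] \textbf{No Uniform Gain (\mNUG).} If $v,w\in L$ and $\phi(v)-\phi(w)=t\one$, then $t=0$.
\end{itemize}
The second says only that a change of rule cannot raise everyone's power by the same amount. Clearly \mE implies \mGL, and \mGL implies \mNUG. The last axiom is stated for $L=\mV_N$.
\begin{itemize}
\item[] \textbf{Self-Duality (\mSD).} $\phi(d_v)=\phi(v)$ for all $v\in\mV_N$.
\end{itemize}
It is well known that $\mSS$ satisfies \mE, \mET, \mNP, \mT, and \mSD. At a committee game, \mE, \mET, and \mNP already determine the index.

\subsection{Axiomatization inside a lattice}

\begin{proposition}\label{PROP_ANON}
Let $L$ be an anonymous lattice. A function $\phi:L\to\mR^n$ satisfies \mNUG, \mET, \mNP, and \mT if and only if $\phi=c\,\mSS$ on $L$ for some $c\in\mR$.
\end{proposition}

\begin{corollary}\label{COR_ANON}
On every anonymous lattice, the following statements hold.
\begin{itemize}
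\item[(i)] $\mSS$ is the only index satisfying \mE, \mET, \mNP, and \mT.
\item[(ii)] The multiples of $\mSS$ are the only indices satisfying \mGL, \mET, \mNP, and \mT.
\item[(iii)] Two indices satisfying \mET, \mNP, and \mT coincide if they have the same total power in each game.
\end{itemize}
\end{corollary}

Parts (i) and (ii) are immediate, and (iii) follows by applying Proposition \ref{PROP_ANON} to the difference of the two indices. For $L=\mV_N$, part (i) is Dubey's theorem, and part (ii) gives that of Einy and Haimanko (2011), whose dummy axiom forces $c=1$ at a dictator game. By part (iii), the axiomatization of the Banzhaf index through its total power (Dubey and Shapley, 1979) also holds on every anonymous lattice.

One example is $\{v\mid q_b\leq v\leq q_a\}$ with $2\leq a<b\leq n-1$. It consists of the rules under which $a$ votes are necessary and $b$ votes are sufficient, and it contains no unanimity game and no dual of one. Another example is the lattice generated by the relabelings of any one game. Proposition \ref{PROP_ANON} does not assume that any game in $L$ has a null player. The proof shows that joins and meets produce such games whenever they are needed.

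The following examples show the role of the hypotheses.
\begin{itemize}
\item \textit{Anonymity cannot be dropped.} If $v$ is not a committee game, the axioms do not determine the index on the lattice $\{v\}$; see Lemma C1.
\item \textit{Closure under meets is not enough.} Fix $1\leq k\leq n-2$. The class consisting of $q_{k+1}$ and the games $q_{k+1}\vee u_S$ with $|S|=k$ is closed under meets and permutations. None of these games has a null player, so equal division satisfies \mE, \mET, \mNP, and every transfer equation within the class. It differs from $\mSS$.
\item \textit{The linear analogue is false.} Let $M_{v_i}=\{\{i,j\}\mid j\neq i\}$. The games $v_1,\dots,v_n$ are the relabelings of $v_1$. If $j$ is null in the TU game $\sum_i c_iv_i$, then $c_i+c_j=0$ for all $i\neq j$ and $c_j=0$, so the game is zero. Thus equal division is linear and efficient and satisfies \mET and \mNP on the linear span of these games, although it is not the Shapley value there.
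\end{itemize}

\subsection{Axiomatization with self-duality}

We now consider indices on all of $\mV_N$. Call a lattice $L$ \textit{sufficient} if $\mSS$ is the only function $\phi:\mV_N\to\mR^n$ that satisfies \mE, \mET, \mNP, and \mSD on $\mV_N$ and whose restriction to $L$ satisfies \mT. Proposition 3.5 of Abe (2026) says that $\mV_N^*$ is sufficient.

A \textit{bipartite tournament} $G$ consists of an ordered partition $(P,Q)$ of $N$ into two possibly empty sides, with exactly one directed arc between each member of $P$ and each member of $Q$. Let $B_i$ be the set of players to whom $i$ points. We call $G$ \textit{degenerate} if some player $i$ is alone on a side and $|B_i|=n-2$. For each player $i$, consider the following condition on a game $v$:
\begin{equation}
v(\{i\})=1\ \Longrightarrow\ v(B_i)=1\ \text{ and }\ v(N\setminus\{i,k\})=1\text{ for all }k\neq i. \tag{$C_i$}
\end{equation}
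Define
\[
L_G=\{v\in\mV_N\mid v\text{ satisfies }C_i\text{ for all }i\in P,\text{ and }d_v\text{ satisfies }C_j\text{ for all }j\in Q\}.
\]
This set contains $\mV_N^\circ$ and is defined by inequalities of the form $v(S)\leq v(T)$, so it is a lattice. If a side is empty, then every $B_i$ is empty and $C_i$ says that $i$ is not a passer. Hence $P=\emptyset$ gives $\mV_N^*$, and $Q=\emptyset$ gives $\mV_N^+$.

\begin{proposition}\label{PROP_SUFF}
Let $n\geq4$. For any lattice $L$, the following are equivalent.
\begin{itemize}
\item[(a)] $L$ is sufficient.
\item[(b)] Every game outside $L\cup d(L)$ is a committee game.
\item[(c)] $L\supseteq L_G$ for some nondegenerate bipartite tournament $G$.
\end{itemize}
\end{proposition}

The restriction $n\geq4$ is needed.\footnote{Let $n=3$ and $M_{w_i}=\{\{i\},N\setminus\{i\}\}$. The only non-committee games are the $w_i$ and their duals, so the lattice $\{d_{w_3},q_2,w_1,w_2,w_1\vee w_2\}$ satisfies (b). The game $d_{w_3}$ occurs only in trivial transfer equations. Hence the perturbation of Lemma C1 at $w_3$ and $d_{w_3}$ shows that (a) fails.} The next result identifies the weakest transfer axioms of this kind.

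\begin{proposition}\label{PROP_MIN}
Let $n\geq4$. The map $G\mapsto L_G$ is a bijection from the nondegenerate bipartite tournaments onto the inclusion-minimal sufficient lattices. Their number is
\[
\sum_{k=0}^n\binom nk2^{k(n-k)}-2n(n-1).
\]
The least number of games in a sufficient lattice is $|\mV_N^*|-(n-1)$.
\end{proposition}

The least size is attained when $Q=\{1\}$ and all other players point to player $1$. Then $L_G$ consists of the games in which player $1$ has no veto and is a passer whenever anyone is, with the games $u_{\{1\}}\vee u_{\{i\}}$ removed. Our last result singles out the veto-free lattice and measures what self-duality contributes.

\begin{proposition}\label{PROP_VETO}
Let $n\geq4$, and let $L$ be a lattice.
\begin{itemize}
\item[(i)] If $L$ is anonymous, then it is sufficient if and only if it contains $\mV_N^*$ or $\mV_N^+$.
\item[(ii)] Without \mSD, the axioms \mE, \mET, \mNP on $\mV_N$ and \mT on $L$ characterize $\mSS$ if and only if $L$ contains every non-dictator game.
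\end{itemize}
\end{proposition}

\section{Conclusion}\label{SEC_CONC}

Dubey's characterization holds on every anonymous lattice of voting games, so it depends neither on unanimity games nor on the absence of veto players. For $n\geq4$, his axioms also determine the index inside each minimal sufficient lattice (Lemma C3), and self-duality serves only to copy these values to the dual games. The veto-free lattice is distinguished as the only anonymous minimal one, up to duality. This classification concerns lattices and the equal treatment axiom. It does not cover restrictions of transfer to other classes, or the stronger symmetry axiom that compares a game with its relabelings.

\section{Proofs}\label{SEC_PROOF}

Lemma A is a standard form of the representation theorem of Birkhoff (1937).

\medskip
\noindent\textbf{Lemma A.}
A game $w$ belongs to a lattice $L$ if and only if, whenever $w(S)=1$ and $w(T)=0$, some $v_{S,T}\in L$ has $v_{S,T}(S)=1$ and $v_{S,T}(T)=0$.
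\begin{proof}
If $w\in L$, take $v_{S,T}=w$. Conversely, $w=\bigvee_{S:\,w(S)=1}\bigwedge_{T:\,w(T)=0}v_{S,T}$, and both index sets are nonempty.
\end{proof}

A game \textit{splits} $k$ if it has both a winning and a losing $k$-set; then $1\leq k\leq n-1$. A game that splits no $k$ is a quota game. For fixed $k\in\{1,\dots,n-1\}$ and a family $F$ of $k$-sets, let $g_F$ be the game in which $S$ wins if and only if $|S|>k$ or $S\in F$.

\medskip
\noindent\textbf{Lemma B1.}
Let $L$ be an anonymous lattice in which some game splits $k$. Then either
\begin{itemize}
\item[(1)] $g_F\in L$ for every family $F$ of $k$-sets, or
\item[(2)] $n=2k$, and $g_F\in L$ exactly when $F$ is closed under taking complements in $N$.
\end{itemize}
In both cases, $q_k,q_{k+1}\in L$.
\begin{proof}
For $k$-sets, write $S\sim T$ if $v(S)=v(T)$ for all $v\in L$. This equivalence relation is invariant under permutations and has at least two classes. No two adjacent sets are equivalent: otherwise all adjacent pairs would be, and there would be a single class.

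We find the classes by the usual argument for the action of the symmetric group on $k$-sets. Suppose that $S\sim T$ and $T\notin\{S,N\setminus S\}$. If $S\cap T\neq\emptyset$, choose $i\in S\cap T$ and $j\in S\setminus T$. Otherwise, choose $i\in T$ and $j\notin S\cup T$. Exchanging $i$ and $j$ fixes $S$ and maps $T$ to an adjacent set $T'$. Then $T\sim S\sim T'$, a contradiction. By invariance, either all classes are singletons, or $n=2k$ and all classes are complementary pairs.

It remains to show that $g_F\in L$ if and only if $F$ is a union of classes. Necessity is clear. Let $F$ be a union of classes, and let $S$ win and $T$ lose in $g_F$. We claim that there are $k$-sets $S'\subseteq S$ and $T'\supseteq T$ with $S'\not\sim T'$. If $|S|=|T|=k$, take $S$ and $T$ themselves. If $|S|>k$, fix any $T'$. The set $S$ contains two adjacent $k$-sets, and at most one of them is equivalent to $T'$. If $|T|<k$, fix any $S'$ and use two adjacent $k$-sets containing $T$ in the same way.

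Some $v\in L$ therefore has $v(S')\neq v(T')$. Since a permutation exchanges $S'$ and $T'$, we may assume that $v(S')=1$ and $v(T')=0$. By monotonicity, $v(S)=1$ and $v(T)=0$. Lemma A gives $g_F\in L$. The empty and the full family give $q_{k+1}$ and $q_k$.
\end{proof}

The next proof examines the effect of making one coalition win, as do Laruelle and Valenciano (2001) and Malawski (2002).\footnote{The exchange of two players between two coalitions, used in Case (1), is also a familiar device; see Fried (2026) for its role in the theory of semivalues.}

\medskip
\noindent\textbf{Lemma B2.}
Let $L$ and $k$ be as in Lemma B1. Suppose that $\phi:L\to\mR^n$ satisfies \mNUG, \mET, \mNP, and \mT, and that $\phi(q_k)=\phi(q_{k+1})=\frac cn\one$. Then $\phi(g_F)=c\,\mSS(g_F)$ whenever $g_F\in L$.
\begin{proof}
Since $c\,\mSS$ satisfies the hypotheses, it is enough to show that they determine $\phi(g_F)$.

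Let $[S]$ be the class of the $k$-set $S$, namely $\{S\}$ in Case (1) and $\{S,N\setminus S\}$ in Case (2). In $g_{[S]}$, the members of $S$ are symmetric, and so are the members of $N\setminus S$. By \mET, there are unique numbers $\gamma(S)$ and $\beta(S)$ with
\[
\phi(g_{[S]})-\phi(g_\emptyset)=\gamma(S)\one_S+\beta(S)\one .
\]
Since $g_F\vee g_{F'}=g_{F\cup F'}$ and $g_F\wedge g_{F'}=g_{F\cap F'}$, repeated use of \mT gives
\begin{equation}
\phi(g_F)=\frac cn\one+\sum_{S}\bigl(\gamma(S)\one_S+\beta(S)\one\bigr), \label{EQ_ADD}
\end{equation}
where $S$ runs over one representative of each class in $F$. For adjacent sets $R+i$ and $R+j$, the players $i$ and $j$ are symmetric in $g_{[R+i]\cup[R+j]}$. Comparing their coordinates in \eqref{EQ_ADD} gives $\gamma(R+i)=\gamma(R+j)$. Hence $\gamma$ is constant.

Case (1). Fix $i\neq j$, and let $R,R'$ be distinct $(k-1)$-subsets of $N\setminus\{i,j\}$. By \eqref{EQ_ADD}, the values of $\phi(g_F)$ for $F=\{R+i,R'+j\}$ and $F=\{R+j,R'+i\}$ differ by a multiple of $\one$. By \mNUG they are equal. Therefore
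\[
\delta_{ij}:=\beta(R+i)-\beta(R+j)
\]
does not depend on $R$. This is trivially true if there is only one such $R$.

Let $F_i$ be the family of $k$-sets not containing $i$. A coalition $S$ wins in $g_{F_i}$ exactly when $|S\setminus\{i\}|\geq k$, so $i$ is null. By \mNP and \eqref{EQ_ADD},
\begin{equation}
\frac cn+\sum_{S\in F_i}\beta(S)=0. \label{EQ_NULL}
\end{equation}
Subtracting this from the same equation for $j$ gives $\binom{n-2}{k-1}\delta_{ij}=0$. Thus $\beta$ agrees on adjacent sets and is constant, and \eqref{EQ_NULL} determines it. Finally, \eqref{EQ_ADD} for the full family gives $\binom{n-1}{k-1}\gamma+\binom nk\beta=0$, which determines $\gamma$.

Case (2). Since $[S]=[N\setminus S]$, the definition of $\gamma$ gives $\gamma(N\setminus S)=-\gamma(S)$. The constant $\gamma$ is therefore $0$. Then \mNUG, applied to $g_{[S]}$ and $g_\emptyset$, gives $\beta(S)=0$. Hence $\phi(g_F)=\frac cn\one$.
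\end{proof}

\noindent\textbf{Proposition \ref{PROP_ANON}.}
On an anonymous lattice $L$, a function $\phi$ satisfies \mNUG, \mET, \mNP, and \mT if and only if it is a multiple of $\mSS$.
\begin{proof}
Every multiple of $\mSS$ satisfies the axioms. Conversely, let $\phi$ satisfy them. The least and greatest elements of $L$ are fixed by all permutations, so they are quota games. Let $p_0<p_1<\dots<p_m$ be all the quota games in $L$. By \mET, each $\phi(p_r)$ is a multiple of $\one$. By \mNUG, there is a single $c$ with $\phi(p_r)=\frac cn\one$ for all $r$. Then $\psi=\phi-c\,\mSS$ satisfies \mT and vanishes at each $p_r$.

Let $v\in L$ and $1\leq r\leq m$, and put $v_r=(v\wedge p_r)\vee p_{r-1}\in L$. We claim that $\psi(v_r)=0$. This is clear if $v_r$ is a quota game. Otherwise $v_r$ splits some $k$, and $p_{r-1}\leq v_r\leq p_r$ implies
\[
p_{r-1}\leq q_{k+1}<q_k\leq p_r .
\]
By Lemma B1, $q_k$ and $q_{k+1}$ belong to $L$, so $p_{r-1}=q_{k+1}$ and $p_r=q_k$. Hence $v_r=g_F$ for a family $F$ of $k$-sets, and Lemma B2 proves the claim.

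Now \mT, applied to $v\wedge p_r$ and $p_{r-1}$, gives
\[
\psi(v\wedge p_r)-\psi(v\wedge p_{r-1})=\psi(v_r)-\psi(p_{r-1})=0 .
\]
Therefore $\psi(v)=\psi(v\wedge p_m)=\psi(v\wedge p_0)=\psi(p_0)=0$.
\end{proof}

\noindent\textbf{Lemma C1.}
If $v$ is not a committee game, there is a vector $z\neq0$ such that adding $z$ to $\mSS$ at $v$, or at both $v$ and $d_v$, preserves \mE, \mET, and \mNP. The second change also preserves \mSD.
\begin{proof}
Symmetry in $v$ is an equivalence relation, and there are two distinct classes $A,A'$ consisting of non-null players. Take $z=\one_A/|A|-\one_{A'}/|A'|$. The game $d_v$ has the same classes and null players as $v$.
\end{proof}

From now on, $n\geq4$. The games outside $\mV_N^\circ$ are the dictator games and the members of the pairs $\{v,d_v\}$ in which $v$ has a passer and no veto player. For such a pair, $d_v$ has no passer and so satisfies every $C_i$. Hence
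\begin{equation}
\begin{aligned}
v\in L_G&\iff v\text{ satisfies }C_i\text{ for all }i\in P,\\
d_v\in L_G&\iff v\text{ satisfies }C_j\text{ for all }j\in Q.
\end{aligned}\label{EQ_MEMBER}
\end{equation}

\noindent\textbf{Lemma C2.}
The games outside $L_G\cup d(L_G)$ are the dictator games and the games $u_{\{i\}}\vee u_{\{j\}}$ and $u_{\{i,j\}}$ with $i\in P$ and $j\in Q$. All of them are committee games.
\begin{proof}
The game $u_{\{i\}}$ is its own dual and violates $C_i$. The game $u_{\{i\}}\vee u_{\{j\}}$ violates both $C_i$ and $C_j$, and its dual is $u_{\{i,j\}}$. So the listed games lie outside $L_G\cup d(L_G)$.

Conversely, let $v$ have a passer and no veto player, and suppose that $v,d_v\notin L_G$. By \eqref{EQ_MEMBER}, $v$ violates $C_i$ and $C_j$ for some $i\in P$ and $j\in Q$. Both players are then passers. Suppose that $j\in B_i$; the case $i\in B_j$ is symmetric. Every coalition containing $j$ wins, so $C_i$ can fail only through $v(N\setminus\{i,j\})=0$. Thus $v=u_{\{i\}}\vee u_{\{j\}}$.
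\end{proof}

\noindent\textbf{Lemma C3.}
If $G$ is nondegenerate and $\phi:L_G\to\mR^n$ satisfies \mE, \mET, \mNP, and \mT, then $\phi=\mSS$ on $L_G$.
\begin{proof}
The function $\psi=\phi-\mSS$ satisfies \mET, \mNP, and \mT, and its coordinates sum to zero. It vanishes at the committee games in $L_G$ and, by Corollary \ref{COR_ANON}(i), on $\mV_N^\circ$. It is enough to show that it vanishes at games with a passer. Games with a veto player are then handled by applying that result to $v\mapsto\phi(d_v)$ on $d(L_G)$, which is the lattice obtained by exchanging $P$ and $Q$.

For $I\subseteq N$, let $h_I$ be the game in which $S$ wins if and only if $|S|\geq2$ or $S\cap I\neq\emptyset$. The family $\mathcal I=\{I\mid h_I\in L_G\}$ is closed under unions and intersections and contains all subsets of $Q$. Put $f(I)=\psi(h_I)$ for $I\in\mathcal I$. Then $f(\emptyset)=0$, and \mT gives
\begin{equation}
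f(I\cup J)+f(I\cap J)=f(I)+f(J). \label{EQ_MOD}
\end{equation}
By \mET, the vector $f(I)$ is constant on $I$ and constant on $N\setminus I$.

Let $v\in L_G$ have a nonempty set $I$ of passers. It is not a dictator game, so it has no veto player. Hence $v\wedge q_2\in\mV_N^\circ$, while $v\vee q_2=h_I$. Since $q_2\in\mV_N^\circ$, we have $I\in\mathcal I$, and \mT gives
\begin{equation}
\psi(v)=f(I). \label{EQ_PASS}
\end{equation}
It remains to show that $f=0$.

Let $j\in Q$, and choose two other players $k,\ell$. The game with minimal winning coalitions $\{j\}$ and $\{k,\ell\}$ belongs to $L_G$ by \eqref{EQ_MEMBER}. It has a null player because $n\geq4$. By \eqref{EQ_PASS}, $f(\{j\})$ vanishes at a player other than $j$, hence on all of $N\setminus\{j\}$. Its coordinates sum to zero, so $f(\{j\})=0$. By \eqref{EQ_MOD}, $f$ vanishes on all subsets of $Q$, and $f(I)=f(I\cup Q)$ for every $I\in\mathcal I$.

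We may thus assume that $I\in\mathcal I$ and $I\supsetneq Q$. For every $i\in I\cap P$, condition $C_i$ gives $h_I(B_i)=1$, so $\emptyset\neq B_i\subseteq Q\subseteq I$. In particular, $|I|\geq2$.

Case (i): $|I|\geq3$. Let $v=\bigvee_{i\in I}u_{\{i\}}$. For $i\in I\cap P$, the sets $B_i$ and $N\setminus\{i,k\}$ all meet $I$, so $v\in L_G$ by \eqref{EQ_MEMBER}. This is a committee game whose set of passers is $I$. Hence $f(I)=\psi(v)=0$.

Case (ii): $|I|=2$. Then $I=\{i,j\}$ with $Q=B_i=\{j\}$. Since $G$ is nondegenerate, some $m\in P\setminus\{i\}$ also has $B_m=\{j\}$. Thus $\{m,j\}\in\mathcal I$. By \eqref{EQ_MOD} and Case (i),
\[
f(\{i,j\})+f(\{m,j\})=f(\{i,j,m\})+f(\{j\})=0 .
\]
The vector $f(\{m,j\})$ has equal coordinates at $j$ and $m$, and therefore so does $f(I)$. As $j\in I$ and $m\notin I$, the vector $f(I)$ is constant on $N$. Hence it is zero.
\end{proof}

For distinct players $i$ and $j$, define the games $a_i$, $w_i$, and $w_{ij}$ by
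\begin{gather*}
M_{a_i}=\{\{i,k\}\mid k\neq i\}\cup\{N\setminus\{i\}\},\\
M_{w_i}=\{\{i\},N\setminus\{i\}\},\qquad
M_{w_{ij}}=\{\{i\},\{j\},N\setminus\{i,j\}\}.
\end{gather*}
Since $n\geq4$, none of them is a committee game. The game $a_i$ is its own dual.

Given a lattice $L$, say that a game $v$ \textit{realizes} a pair $(S,U)$ of coalitions if $v(S)=d_v(U)=1$. This forces $S\cap U\neq\emptyset$. Call $(S,U)$ \textit{excluded} if $S\cap U\neq\emptyset$ and no game in $L$ realizes it. By Lemma A with $T=N\setminus U$,
\begin{equation}
v\in L\iff v\text{ realizes no excluded pair}. \label{EQ_EXCL}
\end{equation}
Let $P_0$ be the set of players $i$ for which some $(\{i\},U)$ with $|U|\geq2$ is excluded. Let $Q_0$ be the set of players $j$ for which some $(S,\{j\})$ with $|S|\geq2$ is excluded.

\medskip
\noindent\textbf{Lemma C4.}
Suppose that every game outside $L\cup d(L)$ is a committee game. Then:
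\begin{itemize}
\item[(1)] every excluded pair $(S,U)$ has $|S|=1$ or $|U|=1$;
\item[(2)] $P_0\cap Q_0=\emptyset$;
\item[(3)] if $i\neq j$ and both $S$ and $U$ properly contain $\{i,j\}$, then $(\{i\},U)$ and $(S,\{j\})$ are not both excluded.
\end{itemize}
\begin{proof}
By hypothesis, a non-committee game and its dual cannot both realize excluded pairs.

(1) If $|S|,|U|\geq2$ and $i\in S\cap U$, then $a_i=d_{a_i}$ realizes $(S,U)$.

(2) If $S$ and $U$ properly contain $\{i\}$, then $w_i$ realizes $(\{i\},U)$ and $d_{w_i}$ realizes $(S,\{i\})$.

(3) The game $w_{ij}$ realizes $(\{i\},U)$, and its dual realizes $(S,\{j\})$.
\end{proof}

\noindent\textbf{Proposition \ref{PROP_SUFF}.}
For $n\geq4$ and any lattice $L$, conditions (a), (b), and (c) are equivalent.
\begin{proof}
(a)$\Rightarrow$(b). If $v$ is not a committee game and $v,d_v\notin L$, perturb $\mSS$ at $v$ and $d_v$ as in Lemma C1. The values on $L$ do not change, so $L$ is not sufficient.

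(b)$\Rightarrow$(c). Put $P=P_0$ and $Q=N\setminus P_0$. Then $Q\supseteq Q_0$ by Lemma C4(2). For $i\in P$ and $j\in Q$, let $j$ point to $i$ if some $(\{i\},U)$ with $j\in U$ and $|U|\geq3$ is excluded. Otherwise let $i$ point to $j$. We show that a game $v\in L_G$ realizes no excluded pair. By Lemma C4(1), there are three kinds to check.
\begin{itemize}
\item A pair $(\{i\},\{i\})$ is realized only by $u_{\{i\}}$, which is not in $L_G$.
\item Let $(\{i\},U)$ be excluded with $|U|\geq2$, so that $i\in P$. Either $U=\{i,k\}$ for some $k$, or $|U|\geq3$ and $B_i\subseteq N\setminus U$ by construction. In both cases, $C_i$ shows that $v(\{i\})=1$ implies $v(N\setminus U)=1$, that is, $d_v(U)=0$.
\item Let $(S,\{j\})$ be excluded with $|S|\geq2$, so that $j\in Q$. Either $S=\{j,k\}$ for some $k$, or $|S|\geq3$ and $B_j\subseteq N\setminus S$ by Lemma C4(3). Condition $C_j$ for $d_v$ shows that $d_v(\{j\})=1$ implies $v(S)=0$.
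\end{itemize}
Hence $L_G\subseteq L$ by \eqref{EQ_EXCL}.

If $G$ is degenerate, some player $i$ is alone on a side, with $B_i=N\setminus\{i,j\}$ and $B_j=\{i\}$ for some $j$. Reverse the arc between $i$ and $j$. Condition $C_i$ is unchanged, because its clause on $B_i$ follows from $v(N\setminus\{i,j\})=1$ both before and after. Condition $C_j$ becomes stronger. The new tournament is nondegenerate, and its lattice is contained in $L_G$.

(c)$\Rightarrow$(a). An index satisfying the axioms equals $\mSS$ on $L_G$ by Lemma C3, and on $d(L_G)$ by \mSD. By Lemma C2, the remaining games are committee games, where \mE, \mET, and \mNP determine it.
\end{proof}

\noindent\textbf{Proposition \ref{PROP_MIN}.}
For $n\geq4$, the minimal sufficient lattices correspond bijectively to the nondegenerate bipartite tournaments. There are $\sum_k\binom nk2^{k(n-k)}-2n(n-1)$ of them, and their least size is $|\mV_N^*|-(n-1)$.
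\begin{proof}
By Proposition \ref{PROP_SUFF}, the bijection follows once we show that $L_G\subseteq L_H$ implies $G=H$ for nondegenerate $G$ and $H$. The game $w_i$ has $i$ as its only passer and violates $C_i$. By \eqref{EQ_MEMBER},
\[
w_i\in L_G\iff i\in Q,\qquad d_{w_i}\in L_G\iff i\in P .
\]
Hence $L_G\subseteq L_H$ forces $G$ and $H$ to have the same ordered partition.

Now let $i\in P$ and $j\in Q$. The passers of $w_{ij}$ are $i$ and $j$. This game satisfies $C_i$ exactly when $B_i$ wins, that is, when $j\in B_i$ or $B_i=N\setminus\{i,j\}$. The second alternative would give $P=\{i\}$ and make $G$ degenerate. The same reasoning applies to $C_j$, so
\[
w_{ij}\in L_G\iff j\in B_i,\qquad d_{w_{ij}}\in L_G\iff i\in B_j .
\]
Thus every arc of $G$ is an arc of $H$, and $G=H$.

There are $\binom nk2^{k(n-k)}$ bipartite tournaments with $|P|=k$. A degenerate one is specified by the singleton side, its member, and the unique player pointing to that member. This gives $2n(n-1)$ degenerate tournaments and proves the count.

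For the size, consider the pairs $\{v,d_v\}$ in \eqref{EQ_MEMBER}. The lattice $\mV_N^*$ consists of $\mV_N^\circ$ and one game from each pair. By Lemma C2, $L_G$ misses both games in exactly $|P||Q|$ pairs. It contains both games in $b$ pairs, where $b$ is the number of games that have a passer and satisfy $C_i$ for all $i\in N$. Therefore
\[
|L_G|=|\mV_N^*|-|P||Q|+b .
\]
We show that $|P||Q|-b\leq n-1$. This is clear if a side has at most one member, so let $|P|,|Q|\geq2$.

If $n\geq5$, then $\sum_i|B_i|=|P||Q|\geq2(n-2)>n$, so some $B_i$ contains a $2$-set $D$. Let $F$ be any family of $2$-subsets of $N\setminus\{i\}$ with $D\in F$. The game in which $S$ wins if and only if $i\in S$, $|S|\geq3$, or $S\in F$ is counted by $b$. Hence $b\geq2^{\binom{n-1}2-1}\geq n^2/4\geq|P||Q|$.

If $n=4$, then $|P||Q|=4$, and we need only $b\geq1$. Either some $|B_i|=2$ and $u_{\{i\}}\vee q_2$ is counted, or every $B_i$ is a singleton and $q_1$ is counted.

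Finally, let $Q=\{1\}$, $B_1=\emptyset$, and $B_i=\{1\}$ for all $i\neq1$. In a game counted by $b$, player $1$ would be a passer, which $C_1$ forbids. So $b=0$ and $|P||Q|=n-1$, and the bound is attained.
\end{proof}

\noindent\textbf{Proposition \ref{PROP_VETO}.}
Let $n\geq4$. (i) An anonymous lattice is sufficient if and only if it contains $\mV_N^*$ or $\mV_N^+$. (ii) A lattice suffices without \mSD if and only if it contains every non-dictator game.
\begin{proof}
(i) Both $\mV_N^*$ and $\mV_N^+$ have the form $L_G$ with $G$ nondegenerate, so any lattice containing one of them is sufficient. Conversely, let $L$ be anonymous and sufficient. Lemma C4 applies by Proposition \ref{PROP_SUFF}. The sets $P_0$ and $Q_0$ are disjoint and invariant under all permutations, so one of them is empty. If $P_0=\emptyset$, every excluded pair has the form $(S,\{j\})$ and is realized only by games with a veto player. Then $\mV_N^*\subseteq L$ by \eqref{EQ_EXCL}. Likewise, $Q_0=\emptyset$ gives $\mV_N^+\subseteq L$.

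(ii) The non-dictator games are those with $v(\{i\})\leq v(N\setminus\{i\})$ for all $i$, so they form an anonymous lattice. If $L$ contains them, Corollary \ref{COR_ANON}(i) determines the index on them, and \mE and \mNP determine it at dictator games.

Conversely, suppose that the axioms characterize $\mSS$. By Lemma C1, $L$ contains every non-committee game. Thus Lemma C4 applies, and $P_0=Q_0=\emptyset$ because $w_i,d_{w_i}\in L$ for all $i$. Every excluded pair therefore has the form $(\{i\},\{i\})$. By \eqref{EQ_EXCL}, only dictator games can lie outside $L$.
\end{proof}

\end{document}
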